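\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcV}{\mathcal V}
\newcommand{\mcS}{\mathcal S}
\newcommand{\Rf}{\mathcal R^f}
\newcommand{\Ri}{\mathcal R^\iota}
\newcommand{\SpStnp}{\operatorname{SpSt}(2n,2p)}
\newcommand{\Stc}{\operatorname{St}_{\C}(n,p)}
\newcommand{\cf}{\mathrel{\widehat{=}}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Exp}{Exp}

\begin{document}

\title{A retraction on the symplectic Stiefel manifold with a global closed-form inverse}
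\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manifold data can be interpolated or averaged with a retraction only if every data point lies in the range of that retraction. On the symplectic Stiefel manifold $\SpStnp$, the Cayley retraction and the polar-light retraction have closed-form inverses, but both miss part of the manifold.

For all $1\le p\le n$, we construct a retraction whose closed-form inverse is defined and smooth at every pair of points. At each base point, it maps the tangent space minus an algebraic set of codimension $2(n-p+1)$ diffeomorphically onto the entire manifold. Both directions take $\mathcal O(np^2)$ arithmetic operations and $\mathcal O(p)$ scalar square roots. We prove that no retraction with a continuous global inverse can exclude a set of larger codimension. At a higher computational cost, the retraction can be given any finite order under any smooth metric without losing its global inverse.
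\end{abstract}

\section{Introduction}
A common way to process data on a manifold $\mcM$ is to send it to one tangent space, apply a Euclidean method there, and return the result to $\mcM$. Retractions supply the maps for this. A retraction is a smooth map $(x,v)\mapsto \mathcal R_x(v)\in\mcM$, defined on an open neighborhood of the zero section of $T\mcM$, with $\mathcal R_x(0)=x$ and $d(\mathcal R_x)_0=\mathrm{id}$, cf.\ \cite[Ch.~4]{AMS}.

The definition provides an inverse of $\mathcal R_x$ near $x$ only. A step in an optimization method can be shortened until it is admissible, but given data cannot be moved closer to the base point. One would therefore like a \emph{global inverse}, by which we mean a continuous map $L_x:\mcM\to T_x\mcM$ with $\mathcal R_x\circ L_x=\mathrm{id}_{\mcM}$. On a compact manifold of positive dimension, such as the classical Stiefel manifold, there is none, since $L_x$ would have an open and compact image. For that case, explicit local domains are given in \cite{JZ2}, and coordinates that omit a null set of the manifold are used in \cite{THYL}.

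Our subject is the symplectic Stiefel manifold $\SpStnp$. Known retractions include the Cayley and quasi-geodesic retractions \cite{GSAS}, the exponential maps of \cite{BZ} and the SR retraction \cite{GSS}. A closed-form inverse of the Cayley retraction was found in \cite{BZ}; at the base point $U$, it applies to those points $Y$ for which $I+U^+Y$ is nonsingular. Building on \cite{JZ1}, Zimmermann \cite{Z} introduced the symplectic polar-light retraction. He proved that it is defined for $\|U\|_2\|D\|_2<1$ and has a closed-form local inverse, which requires in particular that $U^+Y$ is nonsingular. Peng and Gao \cite{PG} treat Cayley, quasi-geodesic and polar retractions on a larger class of matrix manifolds. They obtain second-order corrections, as well as closed-form inverses that hold under spectral conditions. We know of no earlier retraction on $\SpStnp$ with a global inverse.

We strengthen the result of \cite{Z} from local to global invertibility, by means of a different construction. For all $1\le p\le n$, we prove the following.
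\begin{itemize}
\item There is a retraction that maps $T_U\SpStnp$ minus an algebraic set of codimension $2(n-p+1)$ diffeomorphically \emph{onto} $\SpStnp$, for every $U$. It and its inverse are given in closed form, need no matrix functions and cost $\mathcal O(np^2)$ operations (Theorem~\ref{thm:main}). With the default value of its scale parameter, its domain contains the ball $\|U\|_2\|D\|_2<1$ (Lemma~\ref{lem:domain}).
\item A retraction with a global inverse has to exclude some tangent vectors, and the above codimension is the largest possible (Theorem~\ref{thm:optimal}).
\item For every smooth metric and every $k$, there is a variant of order $k$ with the same mapping properties and a closed-form inverse (Theorem~\ref{thm:order}). The $\mathcal O(np^2)$ bound is not claimed for this variant.
\end{itemize}

Three classical ideas enter. The coordinates of Section~\ref{sec:back} are a rectangular form of the Iwasawa decomposition, see \cite{ADMS}. The recursion \eqref{eq:sweep} is an explicit version of the absorption argument known from the study of sums of stably free modules and stably trivial bundles \cite{Lam,Allard}. The order is raised with the shears and overshears of Anders\'en--Lempert theory \cite{AL,For}.

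\section{Background: Symplectic matrices in complex form}
\label{sec:back}
Let $1\le p\le n$ and
\[
J_n=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix},\
I_{n,p}=\begin{bmatrix}I_p\\0\end{bmatrix},\
E=\begin{bmatrix}I_{n,p}&0\\0&I_{n,p}\end{bmatrix},
\]
where $I_{n,p}\in\R^{n\times p}$. For $Y\in\R^{2n\times 2p}$, put $Y^+=J_p^TY^TJ_n$. From now on,
\[
\mcM=\SpStnp=\{Y\in\R^{2n\times 2p}\mid Y^TJ_nY=J_p\}.
\]
A square symplectic matrix $M$ has the inverse $M^+$. By \cite[Props.~3.1, 3.2]{BZ}, the dimension of $\mcM$ is $d=4np-2p^2+p$, and $D\in T_U\mcM$ if and only if
\begin{equation}
\label{eq:A}
U^+D=\begin{bmatrix}A_1&A_2\\A_3&-A_1^T\end{bmatrix},\quad A_2=A_2^T,\ A_3=A_3^T.
\end{equation}
We abbreviate
\[
m=n-p,\qquad \nu=2(n-p+1).
\]
If $m=0$, all blocks with $m$ rows or columns are absent.

For a square matrix $A$, we write $\up(A)$ for its strictly upper triangular part, $\diag(A)$ for the vector of its diagonal entries and $\sym(A)=\frac12(A+A^T)$. The diagonal matrix with diagonal $c$ is $\Diag(c)$. Let $\Stc=\{Q\in\C^{n\times p}\mid Q^*Q=I_p\}$. The thin QR decomposition $X=QT$ is a diffeomorphism between the complex $(n\times p)$-matrices of rank $p$ and the pairs of $Q\in\Stc$ and an upper triangular $T$ with positive real diagonal. All QR decompositions are normalized in this way.

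\paragraph{Complex form}
We identify a real matrix $\left[\begin{smallmatrix}Y_a\\Y_b\end{smallmatrix}\right]$ of $2n$ rows with the complex matrix $Y_a+iY_b$ of $n$ rows and denote this by $\cf$. If $x\cf z$ and $y\cf w$, then $x^TJ_ny=\im(z^*w)$. Thus $Y\cf[Z,W]$ with $Z,W\in\C^{n\times p}$ belongs to $\mcM$ if and only if
\begin{equation}
\label{eq:constraints}
\im(Z^*Z)=0,\quad \im(Z^*W)=I_p,\quad \im(W^*W)=0.
\end{equation}
Multiplication by a unitary matrix $O$ corresponds to multiplication by the orthogonal and symplectic matrix $\widehat O=\left[\begin{smallmatrix}\re O&-\im O\\ \im O&\re O\end{smallmatrix}\right]$.

\begin{lemma}
\label{lem:iwasawa}
Consider the quadruples $(Q,N,R,S)$, where $Q\in\Stc$, $N\in\C^{n\times p}$ satisfies $Q^*N=0$, $R\in\R^{p\times p}$ is upper triangular with positive diagonal, and $S\in\R^{p\times p}$ is symmetric. The formulas
\begin{equation}
\label{eq:assemble}
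\begin{aligned}
Z&=QR,\\
W&=\bigl(Q(S+\tfrac12\im(N^*N)+iI_p)+N\bigr)R^{-T}
\end{aligned}
\end{equation}
define a diffeomorphism from the manifold of these quadruples onto $\mcM$. Its inverse is given by the QR decomposition $Z=QR$ and
\begin{equation}
\label{eq:disassemble}
C=Q^*WR^T,\quad N=WR^T-QC,\quad S=\sym(\re C).
\end{equation}
\end{lemma}
\begin{proof}
Assume \eqref{eq:constraints}. If $Zx=0$ for a real vector $x$, then $x^T=\im((Zx)^*W)=0$. So the real symmetric matrix $Z^*Z$ is positive definite. Hence $Z$ has rank $p$, and $R$, the Cholesky factor of $Z^*Z$, is real.

Now let $Z=QR$ with any $Q,R$ as in the statement; then $\im(Z^*Z)=0$. Every $W$ can be written uniquely as $(QC+N)R^{-T}$ with $Q^*N=0$. Since $Z^*W=R^TCR^{-T}$, the second condition in \eqref{eq:constraints} says that $C=F+iI_p$ with $F$ real. In that case,
\begin{align*}
R\im(W^*W)R^T&=\im(C^*C+N^*N)\\
&=F^T-F+\im(N^*N).
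\end{align*}
The third condition therefore fixes the skew-symmetric part of $F$ to be $\frac12\im(N^*N)$ and leaves its symmetric part $S$ free. Both \eqref{eq:assemble} and \eqref{eq:disassemble} are smooth.
\end{proof}

\paragraph{Tangent vectors at $E$}
The point $E$ corresponds to the quadruple $(I_{n,p},0,I_p,0)$. The velocities at this quadruple are
\[
\dot Q=\begin{bmatrix}K\\H\end{bmatrix},\quad \dot N=\begin{bmatrix}0\\G\end{bmatrix},\quad \dot R,\quad \dot S,
\]
with $K\in\C^{p\times p}$ skew-Hermitian, $H,G\in\C^{m\times p}$, $\dot R$ real upper triangular and $\dot S$ real symmetric. Differentiating \eqref{eq:assemble} shows that each $D\in T_E\mcM$ has a unique representation
\begin{equation}
\label{eq:tangent}
D\cf\begin{bmatrix}K+\dot R& iK+\dot S-i\dot R^T\\ H& iH+G\end{bmatrix}.
\end{equation}
The blocks $H,G$ are read off the last $m$ rows. In terms of \eqref{eq:A} with $U=E$, the others are
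\begin{equation}
\label{eq:readoff}
\begin{gathered}
\dot R=\up(A_1+A_1^T)+\Diag(\diag A_1),\\
K=A_1-\dot R+iA_3,\qquad \dot S=A_2+A_3.
\end{gathered}
\end{equation}

\paragraph{Moving the base point}
Let $U=[U_1,U_2]\in\mcM$ with $U_1\cf Z_U\in\C^{n\times p}$. Choose an orthonormal basis $Q_\perp\in\C^{n\times m}$ of the orthogonal complement of the range of $Z_U$, and let $V\cf[Q_\perp,iQ_\perp]$. Then $V^TJ_nV=J_m$ and $U_1^TJ_nV=0$. Define
\begin{equation}
\label{eq:MU}
\begin{aligned}
\tilde V&=[\tilde V_1,\tilde V_2]=V+U_1U_2^TJ_nV,\\
M_U&=[U_1,\tilde V_1,U_2,\tilde V_2],
\end{aligned}
\end{equation}
where $\tilde V_1,\tilde V_2$ have $m$ columns each. From $U_1^TJ_nU_1=0$ and $U_2^TJ_nU_1=-I_p$, we get $U^TJ_n\tilde V=0$ and $\tilde V^TJ_n\tilde V=J_m$. So $M_U$ is symplectic and $M_UE=U$. In particular, $M_U$ maps $\mcM$ onto $\mcM$ and $T_E\mcM$ onto $T_U\mcM$.

Replacing $Q_\perp$ by $Q_\perp O_2$, with $O_2$ unitary, replaces $M_U$ by
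\begin{equation}
\label{eq:gauge}
M_U\widehat O,\qquad O=\begin{bmatrix}I_p&0\\0&O_2\end{bmatrix}.
\end{equation}

\section{A retraction onto the whole manifold}
The parameters of Lemma~\ref{lem:iwasawa} are global, but they do not fill an open subset of a vector space. There are two reasons: $Q$ has orthonormal columns, and the columns of $N$ lie in a subspace that moves with $Q$. We use the free entries of $R$ and $S$ to remove both constraints. The first is removed by passing to $X=QT$ with a triangular factor $T$. For the second, we borrow one vector $c\in\C^p$ and use it $p$ times in a row.

Given $Q\in\Stc$, $c\in\C^p$ and $N=[N_1,\dots,N_p]$ with $Q^*N=0$, put $c_0=c$ and
\begin{equation}
\label{eq:sweep}
\begin{bmatrix}c_j\\b_j\end{bmatrix}=Qc_{j-1}+N_j,\qquad j=1,\dots,p,
\end{equation}
where $c_j\in\C^p$ and $b_j\in\C^m$. We call
\[
\Sigma_Q(c,N)=(\hat c,B),\quad \hat c=c_p,\quad B=[b_1,\dots,b_p],
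\]
the \emph{sweep}. Each vector of $\C^n$ is a unique sum of a vector in the range of $Q$ and a vector orthogonal to it. So each step of \eqref{eq:sweep} is a bijection $(c_{j-1},N_j)\mapsto(c_j,b_j)$, and it preserves the Euclidean norm. Therefore $\Sigma_Q$ is a linear isometry onto the \emph{fixed} space $\C^p\times\C^{m\times p}$, for every $Q$. Its inverse is computed for $j=p,\dots,1$ by
\begin{equation}
\label{eq:backsweep}
c_{j-1}=Q^*\begin{bmatrix}c_j\\b_j\end{bmatrix},\qquad
N_j=\begin{bmatrix}c_j\\b_j\end{bmatrix}-Qc_{j-1}.
\end{equation}

To convert between positive and arbitrary real numbers, we apply entrywise the diffeomorphism $\rho:(0,\infty)\to\R$ and its inverse $\sigma$,
\[
\rho(r)=\tfrac12(r-r^{-1}),\qquad \sigma(t)=t+\sqrt{1+t^2}.
\]
Note that $\rho(1)=0$ and $\rho'(1)=1$. We also fix a scale parameter $\kappa>0$, with default value $\kappa=1/\sqrt p$.

\subsection{The forward retraction}
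\paragraph{Ansatz}
Consider the real vector space
\[
\mcV=\C^{n\times p}\times\C^{m\times p}\times\R^p
\]
of dimension $d$, its open subset
\[
\mcV_*=\{(X,B,s)\in\mcV\mid\operatorname{rank}X=p\},
\]
and the point $\xi_0=(I_{n,p},0,0)\in\mcV_*$. We look for a retraction of the form
\begin{equation}
\label{eq:Rf}
\Rf_U(D)=M_U\,\varphi\bigl(\xi_0+\Lambda(M_U^+D)\bigr),
\end{equation}
with $\Lambda:T_E\mcM\to\mcV$ linear and $\varphi:\mcV_*\to\mcM$.

For $D$ as in \eqref{eq:tangent}, set
\begin{equation}
\label{eq:Lambda}
\Lambda(D)=\left(\begin{bmatrix}K+\kappa(\dot R+i\up\dot S)\\H\end{bmatrix},\,G,\,\diag\dot S\right).
\end{equation}
For $(X,B,s)\in\mcV_*$, compute the QR decomposition $X=QT$ and
\begin{equation}
\label{eq:phi}
\begin{aligned}
\hat c&=\kappa^{-1}\rho(\diag T)+is,\qquad \Theta=\kappa^{-1}\up(T),\\
(c,N)&=\Sigma_Q^{-1}(\hat c,B),\\
R&=\Diag(\sigma(\re c))+\re\Theta,\\
S&=\Diag(\im c)+\im(\Theta+\Theta^T).
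\end{aligned}
\end{equation}
The quadruple $(Q,N,R,S)$ is admissible in Lemma~\ref{lem:iwasawa}, and we let $\varphi(X,B,s)\in\mcM$ be the point \eqref{eq:assemble}. The domain of $\Rf_U$ is
\[
\Omega_U=\{D\in T_U\mcM\mid \xi_0+\Lambda(M_U^+D)\in\mcV_*\}.
\]

\begin{algorithm}[Forward map $\Rf_U$]
\label{alg:f}
\leavevmode
\begin{algorithmic}[1]
\REQUIRE $U\in\mcM$, $D\in\Omega_U$.
\STATE Read $K,H,G,\dot R,\dot S$ off $M_U^+D$ by \eqref{eq:tangent}, \eqref{eq:readoff}.
\STATE $(X,B,s)\leftarrow\xi_0+\Lambda(M_U^+D)$.
\STATE Decompose $X=QT$.
\STATE Compute $N,R,S$ by \eqref{eq:phi} and \eqref{eq:backsweep}.
\STATE Form $Y_0\cf[Z,W]$ by \eqref{eq:assemble}.
\ENSURE $\Rf_U(D)\leftarrow M_UY_0$.
\end{algorithmic}
\end{algorithm}

\subsection{The reverse retraction}
\paragraph{Ansatz}
We run the above steps backwards. Let $Y\in\mcM$ be arbitrary, with parameters $(Q,N,R,S)$ according to Lemma~\ref{lem:iwasawa}. Put
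\begin{equation}
\label{eq:psi}
\begin{aligned}
c&=\rho(\diag R)+i\diag S,\qquad \Theta=\up(R+iS),\\
(\hat c,B)&=\Sigma_Q(c,N),\\
T&=\Diag(\sigma(\kappa\re\hat c))+\kappa\Theta,\\
\psi(Y)&=(QT,\,B,\,\im\hat c).
\end{aligned}
\end{equation}
The diagonal of $T$ is positive, so $\psi(Y)\in\mcV_*$.

The map $\Lambda$ is an isomorphism with an explicit inverse. Indeed, let $(\left[\begin{smallmatrix}\Xi\\H\end{smallmatrix}\right],G,s)\in\mcV$ with $\Xi\in\C^{p\times p}$. There is exactly one splitting $\Xi=K+\Gamma$ with $K$ skew-Hermitian and $\Gamma$ upper triangular with real diagonal, since $K$ must agree with $\Xi$ below the diagonal and have the diagonal $i\im(\diag\Xi)$. The unique preimage under $\Lambda$ is then \eqref{eq:tangent} with
\begin{equation}
\label{eq:Lambdainv}
\dot R=\kappa^{-1}\re\Gamma,\quad \up\dot S=\kappa^{-1}\im\Gamma,\quad \diag\dot S=s.
\end{equation}
For all $U,Y\in\mcM$, we define
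\begin{equation}
\label{eq:Ri}
\Ri_U(Y)=M_U\,\Lambda^{-1}\bigl(\psi(M_U^+Y)-\xi_0\bigr)\in T_U\mcM.
\end{equation}

\begin{algorithm}[Reverse map $\Ri_U$]
\label{alg:i}
\leavevmode
\begin{algorithmic}[1]
\REQUIRE Any $U,Y\in\mcM$.
\STATE Write $M_U^+Y\cf[Z,W]$ and decompose $Z=QR$.
\STATE Compute $N,S$ by \eqref{eq:disassemble}.
\STATE Compute $\xi=\psi(M_U^+Y)$ by \eqref{eq:psi} and \eqref{eq:sweep}.
\STATE $D_0\leftarrow\Lambda^{-1}(\xi-\xi_0)$ by \eqref{eq:Lambdainv} and \eqref{eq:tangent}.
\ENSURE $\Ri_U(Y)\leftarrow M_UD_0$.
\end{algorithmic}
\end{algorithm}

\subsection{The two maps are global inverses of each other}
The map $\psi$ is the composition
\begin{align*}
Y&\mapsto(Q,N,R,S)\mapsto(Q,N,c,\Theta)\mapsto(Q,B,\hat c,\Theta)\\
&\mapsto(Q,T,B,s)\mapsto(X,B,s),
\end{align*}
where $s=\im\hat c$ and $X=QT$. Each of the five arrows is a diffeomorphism.
\begin{enumerate}
\item The first is Lemma~\ref{lem:iwasawa}.
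\item The second replaces $(R,S)$ by an arbitrary $c\in\C^p$ and an arbitrary strictly upper triangular $\Theta\in\C^{p\times p}$. Its inverse is given by the last two lines of \eqref{eq:phi}.
\item The third is the sweep. Both \eqref{eq:sweep} and \eqref{eq:backsweep} are smooth in all their arguments, including $Q$.
\item The fourth replaces $(\hat c,\Theta)$ by an arbitrary upper triangular $T$ with positive diagonal and an arbitrary $s\in\R^p$. Its inverse is the first line of \eqref{eq:phi}.
\item The fifth is inverted by the QR decomposition, and $X$ runs through all matrices of rank $p$.
\end{enumerate}
The five inverses compose to $\varphi$. Since $D\mapsto\xi_0+\Lambda(M_U^+D)$ is an affine isomorphism $T_U\mcM\to\mcV$, this proves the following.

\begin{lemma}
\label{lem:inverse}
The map $\psi:\mcM\to\mcV_*$ is a diffeomorphism with inverse $\varphi$. For every $U\in\mcM$, the map $\Rf_U:\Omega_U\to\mcM$ is a diffeomorphism with inverse $\Ri_U$.
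\end{lemma}

\subsection{The forward maps form a retraction}
\paragraph{Behavior at zero}
At $Y=E$, we have $Q=I_{n,p}$, $N=0$, $c=0$ and $\Theta=0$. Hence $T=I_p$ and $\psi(E)=\xi_0$.

We differentiate \eqref{eq:psi} at $E$ in the direction \eqref{eq:tangent}. First, $\dot c=\diag\dot R+i\diag\dot S$. The recursion \eqref{eq:sweep} is linear in $(c,N)$, and $(c,N)=0$ at $E$, so the variation of $Q$ does not contribute to its derivative. For $Q=I_{n,p}$, the sweep maps $(\dot c,\left[\begin{smallmatrix}0\\G\end{smallmatrix}\right])$ to $(\dot c,G)$. It follows that
\[
\dot T=\kappa(\dot R+i\up\dot S),\quad \dot B=G,\quad \dot s=\diag\dot S,
\]
and $\dot X=\dot Q+I_{n,p}\dot T$. Comparing with \eqref{eq:Lambda} gives $d\psi_E=\Lambda$. Consequently, $0\in\Omega_U$ and
\[
\Rf_U(0)=M_UE=U,\quad d(\Rf_U)_0=M_U\Lambda^{-1}\Lambda M_U^+=\mathrm{id}.
\]

\paragraph{Dependence on the base point}
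Let $O$ be as in \eqref{eq:gauge}. Replacing $Y$ by $\widehat OY$ changes $(Q,N,R,S)$ into $(OQ,ON,R,S)$. In \eqref{eq:sweep}, all $c_j$ stay the same and $b_j$ becomes $O_2b_j$. So $\psi(Y)=(X,B,s)$ becomes $(OX,O_2B,s)$. This linear transformation of $\mcV$ preserves $\mcV_*$ and fixes $\xi_0$. By \eqref{eq:Lambda}, it also takes $\Lambda(D)$ to $\Lambda(\widehat OD)$. Therefore $\Omega_U$, $\Rf_U$ and $\Ri_U$ do not depend on the choice of $Q_\perp$.

Near any given $U$, the matrix $Q_\perp$ can be chosen smoothly: project a fixed choice onto the complement of the range of $Z_U$ and take the Q-factor. Hence $\Omega=\{(U,D)\mid D\in\Omega_U\}$ is open in $T\mcM$, and both maps are jointly smooth in their two arguments.

\paragraph{The excluded set}
The complex $(n\times p)$-matrices of rank $r$ form a submanifold of real codimension $2(n-r)(p-r)$. Among $r<p$, this number is smallest for $r=p-1$, where it equals $\nu$. So $\mcS_U=T_U\mcM\setminus\Omega_U$ is a real algebraic set and a finite union of submanifolds, the largest of which has codimension $\nu$.

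\paragraph{Cost}
The matrix $M_U$ is never formed. We take for $Q_\perp$ the last $m$ columns of the product of the $p$ Householder reflections that triangularize $Z_U$; a similar centering is used in \cite{JZ2}. By \eqref{eq:MU}, $M_U$ and $M_U^+$ can then be applied to a vector in $\mathcal O(np)$ operations. Each algorithm needs, in addition, one thin QR decomposition, one sweep of $p$ steps costing $\mathcal O(np)$ each, and a fixed number of products and triangular solves costing $\mathcal O(np^2)$. Square roots occur only in the QR decompositions and in $\sigma$. We arrive at the main result.

\begin{theorem}
\label{thm:main}
Let $1\le p\le n$ and $\kappa>0$. The maps \eqref{eq:Rf} form a retraction on $\mcM=\SpStnp$, and
\[
\Omega\to\mcM\times\mcM,\qquad (U,D)\mapsto(U,\Rf_U(D)),
\]
is a diffeomorphism with inverse $(U,Y)\mapsto(U,\Ri_U(Y))$. For every $U$, the excluded set $T_U\mcM\setminus\Omega_U$ is algebraic of codimension $2(n-p+1)$. Both $\Rf_U$ and $\Ri_U$ are evaluated with $\mathcal O(np^2)$ arithmetic operations and $\mathcal O(p)$ scalar square roots.
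\end{theorem}

The excluded set keeps an explicit distance from the origin. For the default value of $\kappa$, the second condition below is the one given for the polar-light retraction in \cite[Lemma~2]{Z}.

\begin{lemma}
\label{lem:domain}
A vector $D\in T_U\mcM$ lies in $\Omega_U$ if
\[
\kappa\,\|\sym(U^+D)\|_F<\sqrt2.
\]
In particular, this holds if $\kappa\sqrt p\,\|U\|_2\|D\|_2<1$.
\end{lemma}
\begin{proof}
Let $A=U^+D=E^+M_U^+D$. The upper $(p\times p)$-block of $X$ in Algorithm~\ref{alg:f} is $I_p+K+\kappa(\dot R+i\up\dot S)$. By \eqref{eq:readoff}, its Hermitian part is $I_p+\kappa P$ with
\[
P=\sym A_1+\tfrac i2\bigl(\up\dot S-(\up\dot S)^T\bigr).
\]
The matrix $\sym A$ has the diagonal blocks $\pm\sym A_1$, and both of its off-diagonal blocks equal $\frac12\dot S$. Hence
\[
\|P\|_2^2\le\|\sym A_1\|_F^2+\tfrac14\|\dot S\|_F^2=\tfrac12\|\sym A\|_F^2.
\]
Under the first condition, $I_p+\kappa P$ is positive definite. Then the upper block of $X$ is nonsingular, and $X$ has rank $p$. The second claim follows from $\|\sym A\|_F\le\sqrt{2p}\,\|U\|_2\|D\|_2$.
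\end{proof}

\subsection{The codimension of the excluded set is optimal}
The next theorem applies to every retraction with a global inverse, whether or not it has a closed form.

\begin{theorem}
\label{thm:optimal}
Let $U\in\mcM$ and let $\Omega'\subset T_U\mcM$ be open. Suppose that $f:\Omega'\to\mcM$ and $g:\mcM\to\Omega'$ are continuous with $f\circ g=\mathrm{id}_{\mcM}$. Then $\mcS'=T_U\mcM\setminus\Omega'$ has positive Hausdorff measure in dimension $d-2(n-p+1)$. In particular, $\mcS'$ is not empty.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:iwasawa}, $\mcM$ is diffeomorphic to a vector bundle over $\Stc$, so the two are homotopy equivalent. The homotopy group of $\Stc$ in degree $2(n-p)+1=\nu-1$ is infinite cyclic \cite[\S25]{Steenrod}. Thus there is a continuous map $\gamma:\partial\mathbb B\to\mcM$ that is not null-homotopic, where $\mathbb B$ is the closed unit ball of $\R^\nu$.

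Choose $\varepsilon>0$ such that the $\varepsilon$-neighborhood of the compact set $g(\gamma(\partial\mathbb B))$ lies in $\Omega'$. Extend $g\circ\gamma$ continuously to a map $\mathbb B\to T_U\mcM$ and approximate it by a polynomial map $h$, with $\|h-g\circ\gamma\|<\varepsilon/2$ on $\partial\mathbb B$. Since $h$ is Lipschitz on $\mathbb B$, there is a constant $C_h$ such that the closed $\delta$-neighborhood of $h(\mathbb B)$ has volume at most $C_h\delta^{d-\nu}$ for $0<\delta\le1$.

Note that $d-\nu\ge1$, and assume that $\mcS'$ has measure zero in dimension $d-\nu$. For any $\tau>0$, we can cover $\mcS'$ by countably many sets of diameters at most $\delta_j\in(0,1]$ with $\sum_j\delta_j^{d-\nu}<\tau$. The difference set $\mcS'-h(\mathbb B)$ then has outer Lebesgue measure at most $C_h\tau$, so it is a null set. Pick $v$ outside it with $\|v\|<\varepsilon/2$.

The map $h+v$ sends $\mathbb B$ into $\Omega'$. On $\partial\mathbb B$, the straight-line homotopy from $h+v$ to $g\circ\gamma$ stays in $\Omega'$. So $g\circ\gamma$ is null-homotopic in $\Omega'$. But then $\gamma=f\circ g\circ\gamma$ is null-homotopic in $\mcM$, a contradiction.
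\end{proof}

Thus a retraction defined on the whole tangent space, such as the quasi-geodesic one or an exponential map of \cite{BZ}, cannot have a global inverse.

A global inverse also requires giving up some symmetry. Let $L:\mcM\to T_E\mcM$ be continuous, and suppose that it commutes with all maps $Y\mapsto\widehat OY\widehat O_1^T$, where $O=\left[\begin{smallmatrix}O_1&0\\0&O_2\end{smallmatrix}\right]$ is unitary and $O_1$ is of size $p$. These maps fix every point of the circle $\{E\exp(\theta J_p)\mid\theta\in\R\}\subset\mcM$. A tangent vector fixed by all of them has the form $EA$ (take $O_1=I$, $O_2=-I$), where $A$ commutes with every $\widehat O_1$. So $A$ is a combination of $I$ and $J_p$, and by \eqref{eq:A} a multiple of $J_p$. Hence $L$ maps a circle into a line and is not injective. The Cayley and polar-light retractions have this symmetry, and \eqref{eq:Rf} does not.

\subsection{Retractions of higher order}
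Let $\Exp$ be the exponential map of a smooth affine connection on $\mcM$, for instance the Levi-Civita connection of a Riemannian or pseudo-Riemannian metric. A retraction has order $k$ if it agrees with $\Exp_U(D)$ up to $\mathcal O(\|D\|^{k+1})$ for every $U$. To reach order $k$ and keep the global inverse, we precompose $\Rf_U$ with a diffeomorphism of the whole tangent space. The construction is a real version of jet interpolation by shears and overshears \cite{AL,For}. We give it in full, since we need smooth dependence on $U$.

Let $j\ge2$, $a\in\R$ and $v\in\R^d$, and let $\lambda,\mu$ be linear forms on $\R^d$ with $\lambda(v)=0$ and $\mu(v)=1$. The \emph{elementary maps} are
\begin{equation}
\label{eq:elementary}
\begin{aligned}
x&\mapsto x+a\lambda(x)^jv,\\
x&\mapsto x+(\eta(x)-1)\mu(x)v,
\end{aligned}
\end{equation}
where $\eta(x)=1+t+t^2>0$ with $t=a\lambda(x)^{j-1}$. Both preserve $\lambda$, and the second multiplies $\mu$ by $\eta$. So the first is inverted by replacing $a$ with $-a$, and the second by replacing $\eta$ with $1/\eta$. Both are polynomial diffeomorphisms of $\R^d$ of the form $x+aF(x)+\mathcal O(\|x\|^{j+1})$, where
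\begin{equation}
\label{eq:fields}
F=\lambda^jv\quad\text{or}\quad F=\lambda^{j-1}\mu\,v.
\end{equation}

The fields \eqref{eq:fields} span all homogeneous polynomial vector fields of degree $j$. Indeed, powers of linear forms span the forms of degree $j$, so it suffices to represent $\lambda^jv$ with $\lambda(v)=1$. Choose linear coordinates with $x_1=\lambda$ and $e_1=v$; recall that $d\ge3$. With $h=x_1^jx_2$, we have
\[
x_1^je_1=jx_1^{j-1}x_2e_2+\bigl((\partial_2h)e_1-(\partial_1h)e_2\bigr).
\]
The first term is a multiple of a field of the second kind. The polynomial $h$ is a linear combination of powers $(x_1+\theta x_2)^{j+1}$, $\theta\in\R$. So the second term is a combination of the fields $(x_1+\theta x_2)^j(\theta e_1-e_2)$, which are of the first kind. For each $j$, we fix a basis $F_{j,1},F_{j,2},\dots$ consisting of fields \eqref{eq:fields}.

Now identify $T_U\mcM$ with $\mcV\cong\R^d$ through $d\psi_U$, which is smooth in $U$. Near the origin, consider
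\[
\Psi_U=\Ri_U\circ\Exp_U,\qquad \Psi_U(x)=x+\mathcal O(\|x\|^2).
\]
Its Taylor coefficients are smooth in $U$. Start with $\Phi_U=\mathrm{id}$, and suppose that for some $j\ge2$ we have reached
\[
\Psi_U(x)-\Phi_U(x)=\sum_l a_l(U)F_{j,l}(x)+\mathcal O(\|x\|^{j+1})
\]
with smooth $a_l$. Precompose $\Phi_U$ with the elementary maps belonging to the $F_{j,l}$, with $a=a_l(U)$. Because $d(\Phi_U)_0=\mathrm{id}$, this adds $\sum_la_l(U)F_{j,l}$ to the Taylor expansion of $\Phi_U$ and changes nothing else up to degree $j$.

After the steps $j=2,\dots,k$, we have $\Phi_U=\Psi_U+\mathcal O(\|x\|^{k+1})$, and so $\Rf_U\circ\Phi_U=\Exp_U+\mathcal O(\|x\|^{k+1})$. The new excluded set $\Phi_U^{-1}(\mcS_U)$ is algebraic of codimension $\nu$, since $\Phi_U$ is a polynomial diffeomorphism. This yields the following theorem.

\begin{theorem}
\label{thm:order}
Let $1\le p\le n$ and $k\ge2$, and fix a smooth affine connection on $\mcM$. There are finite compositions $\Phi_U$ of elementary maps \eqref{eq:elementary}, depending smoothly on $U$, such that $\Rf_U\circ\Phi_U$ is a retraction of order $k$. It maps $T_U\mcM$ minus an algebraic set of codimension $2(n-p+1)$ diffeomorphically onto $\mcM$. Its inverse is $\Phi_U^{-1}\circ\Ri_U$, where $\Phi_U^{-1}$ is an explicit rational map without real poles.
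\end{theorem}

For fixed $k$, the construction uses $\mathcal O(d^{k+1})$ elementary maps, and it needs the Taylor coefficients of $\Exp_U$ up to degree $k$. It shows that order and global invertibility are compatible, but it is not intended for large dimensions.

\section{Demonstration}
\subsection{Points missed by the earlier retractions}
Let $n=2$, $p=1$, $\kappa=1$ and $U=E$, so that we may take $M_U=I_4$. Consider
\[
Y=\begin{bmatrix}0&\frac34\\1&1\\0&-1\\0&1\end{bmatrix}\in\mcM,\qquad
U^+Y=\begin{bmatrix}0&\frac34\\0&-1\end{bmatrix}.
\]
Both $U^+Y$ and $I+U^+Y$ are singular, so neither the inverse polar-light retraction nor the inverse Cayley retraction applies.

Algorithm~\ref{alg:i} finds $Q=(0,1)^T$, $R=S=1$, $N=(\frac34-i,0)^T$ and $c=i$. The sweep returns $\hat c=\frac34-i$ and $B=i$. Hence $T=2$ and $\psi(Y)=((0,2)^T,i,-1)$. This gives $K=0$, $\dot R=\dot S=-1$, $H=2$ and $G=i$, that is,
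\[
\Ri_U(Y)=\begin{bmatrix}-1&-1\\2&0\\0&1\\0&3\end{bmatrix}.
\]
Algorithm~\ref{alg:f} maps this tangent vector back to $Y$.

In any dimension, $\psi(-E)=(-I_{n,p},0,0)$. So the antipode of $U=[U_1,U_2]$ has the coordinates $\Ri_U(-U)=\frac2\kappa[-U_1,U_2]$.

\subsection{Interpolation of distant data}
By Theorem~\ref{thm:main}, every data set can be sent to every tangent space. On the way back, the interpolant has to avoid $\mcS_U$. Since $\nu\ge2$, curves do so for almost all data, and the same holds for interpolants with up to $\nu-1$ parameters.

\begin{corollary}
Fix $U\in\mcM$ and an open set $\mathcal P\subset\R^q$ with $q\le2(n-p)+1$. Let $w_1,\dots,w_r:\mathcal P\to\R$ be smooth with $\sum_jw_j=1$. For almost all $(Y_1,\dots,Y_r)\in\mcM^r$, the map
\[
t\mapsto\Rf_U\Bigl(\sum_{j=1}^r w_j(t)\,\Ri_U(Y_j)\Bigr)
\]
is defined and smooth on all of $\mathcal P$.
\end{corollary}
\begin{proof}
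The weights have no common zero, so
\[
(t,D_1,\dots,D_r)\mapsto\sum_jw_j(t)D_j
\]
is a submersion from $\mathcal P\times(T_U\mcM)^r$ to $T_U\mcM$. The preimage of $\mcS_U$ is a finite union of submanifolds of dimension at most $q+rd-\nu<rd$. Its projection to $(T_U\mcM)^r$ is therefore a null set. By Lemma~\ref{lem:inverse}, the corresponding set of data in $\mcM^r$ is null as well.
\end{proof}
With Lagrange weights, for example, the corollary provides an interpolant with no assumption on the distances between the data points.

\section{Conclusions and future work}
The local closed-form inverses of \cite{BZ,Z,PG} can be replaced by a global one at a cost of $\mathcal O(np^2)$ operations. A single chart, centered at any chosen point, covers all of $\SpStnp$. The price is an excluded set of tangent vectors, which is unavoidable and has the largest possible codimension.

Our results concern exact arithmetic, and we have not carried out floating-point experiments. The sweep is an isometry, but $\Rf_U(D)$ becomes unbounded as $D$ approaches a point of $\mcS_U$, because $\Ri_U$ is continuous on the closed set $\mcM$. Conditioning estimates in the style of \cite{JZ2}, and the choice of $\kappa$, are natural next topics. We also leave open whether a second-order retraction with a global inverse can be evaluated in $\mathcal O(np^2)$ operations in both directions.

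\end{document}
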